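# THE NUMBER OF PURE POLICIES NEEDED IN A VARIANCE CONSTRAINED MARKOV DECISION PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract** Kawai and Katoh maximize the steady state mean reward of a finite unichain Markov decision process, under a bound on the variance, by mixing two neighbours in a list of pure policies. We determine the worst case order of the length of this list. Suppose that $n$ states offer a choice, among $k_1\ge\dots\ge k_n$ actions. Of the $k_1k_2\cdots k_n$ pure policies, at most $c_nk_1k_3k_5\cdots$ are needed, where $c_n$ depends only on $n$. A second upper bound is $2^{n+1}(k_1-1)^{\lceil n/2\rceil}$. Both bounds also hold for multichain processes, if mixing is done by one initial toss. For all $n$ and $k_i$, some unichain process needs at least $k_1(2k_3-1)(2k_5-1)\cdots$ policies. For fixed $n$, the same order is the worst case number of unconstrained problems to be solved, even for a single variance bound, by a method which sees the process only through such solutions. An operation and repair problem shows that the longest list for $n=2$ and $k_1=k_2=k$ has exactly $4k-4$ members.

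## 1. Introduction

A risk averse controller of a Markov decision process (MDP) may give up some average reward to reduce the variance of the reward per transition. Kawai and Katoh [12] maximize the mean under a bound $V$ on this variance, for a finite MDP in which every pure policy has one ergodic class. From a parametric MDP they obtain a list $A_0,\dots,A_N$ of pure policies. Their main theorem says that every feasible problem is solved by a member of the list or by a mixture of two neighbours.

Chung [4] and Sobel [16] study the corresponding Pareto optima, and Huang and Kallenberg [11] give a general parametric framework. Brázdil et al. [3] treat arbitrary policies in multichain processes and place the decision problem in NP. The cost of an exact parametric solution is governed by $N$, which is not estimated in [12]. For the variance penalized problem, the exact method of Xia and Ma [17] is guaranteed to stop after $2D+1$ ordinary MDPs have been solved, where $D$ is the number of all pure policies. Superpolynomial lower bounds are known for Pareto curves of MDPs [8], and exponential ones for a related measure of their linear programs [19].

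Let $n$ states offer a choice, among $k_1\ge\dots\ge k_n\ge2$ actions, so that $D=k_1k_2\cdots k_n$. We prove that the worst case number of pure policies needed is

$$k_1k_3k_5\cdots,$$

up to a factor depending only on $n$. The upper bound allows any chain structure and any number of states without a choice. The lower bound holds within the model of [12]. We also prove that $N+1\le 2^{n+1}(k_1-1)^{\lceil n/2\rceil}$. With a fixed number $k\ge3$ of actions in each state, this improves the guarantee $2k^n+1$ by a factor exponential in $n$. It gives no improvement for $k=2$, and the dependence of the constants on $n$ is not settled here.

Several ideas come from the theory of polytopes. McMullen's upper bound theorem [13], applied to the dual linear program, already gives the order $k_1^{\lceil n/2\rceil}$ for fixed $n$, but it does not take account of unequal action numbers. We identify a vertex by half of its facets, as Seidel [15] does. We combine this with a dimension count in the spirit of Alon and Kalai [1], and with the random sampling of Clarkson and Shor [5]. Our lower bound is a counterpart, for MDPs, of the large shadows of Amenta and Ziegler [2] and of Hrubeš and Yehudayoff [10]. It generates a parabola by repeated folding, as in Yarotsky [18].

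Section 2 states the problem. Sections 3 and 4 bound the size of the parametric MDP, and section 5 applies the bounds to the constrained problem. Section 6 gives the lower bounds. Section 7 treats an operation and repair problem.

## 2. Markov decision process with a variance constraint

The states and actions are finite in number, and an initial distribution $\nu$ is given. Action $a$ at state $i$ leads to state $j$ with probability $p_{ij}^a$ and then pays $r_{ij}^a$. We put

$$(2.1)\qquad r_i^a=\sum_j p_{ij}^a r_{ij}^a,\qquad R_i^a=\sum_j p_{ij}^a (r_{ij}^a)^2 .$$

A *decision state* is one with at least two actions. The decision states are numbered $1,\dots,n$, where $n\ge1$, so that their action numbers satisfy $k_1\ge\dots\ge k_n$. We write $h=\lceil n/2\rceil$. A *pure policy* is a nonrandomized stationary policy, and is identified with its set of pairs $(i,a)$.

The mean $g$ and the square mean $G$ of a policy are the long run averages of the expected reward and of the expected squared reward. We admit every policy for which both limits exist. All randomized stationary policies are among these. The problem is

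$$(2.2)\qquad P_V:\quad \text{maximize } g\quad\text{subject to } G-g^2\le V .$$

We call $(g,G)$ the *point* of the policy, and let $Q$ be the convex hull of the points of the pure policies. For every cost $\lambda R_i^a+\mu r_i^a$, some pure policy is average optimal among all policies (Derman [6], Puterman [14]). Hence the point of every policy lies in $Q$.

The *mixture* of two pure policies with weight $\alpha$ selects the first with probability $\alpha$ at time zero, and the second otherwise. Its point is the corresponding convex combination of their points. If every pure policy has one ergodic class, the randomized stationary policy of [12, equation (5.6)] has the same point and may be used instead.

Two remarks will be used in the examples. Suppose that action $a$ leaves state $i$ with probability $p\in(0,1)$. Then any values $r_i^a=r$ and $R_i^a=R>r^2$ are produced by

$$(2.3)\qquad r_{ii}^a=r-\sqrt{(R-r^2)\frac{p}{1-p}},\qquad r_{ij}^a=r+\sqrt{(R-r^2)\frac{1-p}{p}}\quad(j\ne i).$$

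Also, adding one constant to all rewards shifts every mean by that constant and changes no variance. It acts on the $(g,G)$ plane as an affine bijection which preserves the upward direction. Thus each example can be given nonnegative rewards.

## 3. Parametric Markov decision process

For real $y$, define

$$(3.1)\qquad \psi(y)=\min_f\{G(f)-2y\,g(f)\},$$

where $f$ ranges over the pure policies. This function is concave and piecewise linear. Its pieces correspond to the vertices of the lower boundary of $Q$. We denote these vertices by $(g_l,G_l)$, with $g_0>g_1>\dots>g_N$, and choose a pure policy $A_l$ for each. The parameter of [12] is $\theta=1/(2y)$, and every policy listed there has one of these vertices as its point.

**Lemma 1.** If the points of the pure policies are moved by sufficiently small amounts, the number of pieces of $\psi$ does not decrease.

Proof: For each $l$, take a value of $y$ inside the piece with slope $-2g_l$. Every policy whose point is not $(g_l,G_l)$ is strictly suboptimal there, and it remains so after a small movement. Hence the new function has a piece with slope close to $-2g_l$. These $N+1$ slopes are distinct. ∎

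For $0<\beta<1$, let $x_i^a(f)$ be $(1-\beta)\sum_{t\ge0}\beta^t$ times the probability that $f$ uses $(i,a)$ at time $t$. As $\beta\to1$, the sums $\sum r_i^ax_i^a(f)$ and $\sum R_i^ax_i^a(f)$ tend to $g(f)$ and $G(f)$. By lemma 1, it is enough to bound $N$ for these discounted quantities. Until the end of section 4, the symbols $g$, $G$, $\psi$ and $N$ refer to a fixed $\beta$, and the $R_i^a$ are arbitrary real numbers.

Let $v_i(y)$ be the least discounted cost from state $i$ when the immediate cost is $R_i^a-2yr_i^a$. It is continuous in $y$. By the optimality equation,

$$(3.2)\qquad s_i^a(y)=R_i^a-2yr_i^a+\beta\sum_jp_{ij}^av_j(y)-v_i(y)\ge0,$$

with equality for at least one action in every state. A pure policy is *tight at $y$* if $s_i^a(y)=0$ for all of its pairs. Summing (3.2) with the weights $x_i^a(f)$ gives

$$(3.3)\qquad G(f)-2y\,g(f)=(1-\beta)\sum_i\nu_iv_i(y)+\sum_{i,a}x_i^a(f)s_i^a(y).$$

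In particular, every policy tight at $y$ attains $\psi(y)$.

**Lemma 2.** Let $y^*$ be a breakpoint of $\psi$. There are policies $f^+,f^-$ tight at $y^*$, and sets $U^+\subset f^+$, $U^-\subset f^-$ of pairs at decision states, such that

i) $|U^+|+|U^-|\le n+1$,

ii) no policy tight at some $y<y^*$ contains $U^+$,

iii) no policy tight at some $y>y^*$ contains $U^-$.

Proof: Some policy is tight along a sequence increasing to $y^*$. By continuity it is tight at $y^*$, and it gives the piece of $\psi$ to the left of $y^*$. Likewise, some policy tight at $y^*$ gives the piece to the right, and so has a larger mean. Change the first policy into the second, one state at a time. All the intermediate policies are tight at $y^*$. Hence there are such policies $f^-,f^+$ which differ in exactly one state and satisfy $g(f^+)>g(f^-)$.

Put $z=x(f^+)-x(f^-)$. Let $U^+$ and $U^-$ consist of the pairs at decision states where $z$ is positive and negative, respectively. The two policies together use $n+1$ pairs at decision states, which gives i). By (3.3),

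$$(3.4)\qquad \sum_{i,a}z_i^as_i^a(y)=2(y^*-y)\{g(f^+)-g(f^-)\}.$$

At a state with one action, $s_i^a(y)$ is always zero. So for $y<y^*$ some pair in $U^+$ has $s_i^a(y)>0$, and for $y>y^*$ some pair in $U^-$ has $s_i^a(y)>0$. ∎

Let $\sigma_m$ be the elementary symmetric polynomial of degree $m$ in $k_1-1,\dots,k_n-1$.

**Lemma 3.** We have

$$(3.5)\qquad N+1\le 1+\sum_{m=1}^{\lceil n/2\rceil}\sigma_m+\sum_{m=1}^{\lfloor n/2\rfloor}\sigma_m\le 2^{n+1}(k_1-1)^{h}.$$

Proof: Let $y_1<\dots<y_N$ be the breakpoints, and let $f_l^\pm,U_l^\pm$ be given by lemma 2. Put $U_0^+=\emptyset$, and let $f_0^+$ be tight at a value below all breakpoints. Define a function $\chi_l$ on the pure policies by $\chi_l(f)=1$ if $U_l^+\subset f$, and $\chi_l(f)=0$ otherwise. Then $\chi_l(f_l^+)=1$, while $\chi_l(f_m^+)=0$ for $m<l$ by ii). So $\chi_0,\dots,\chi_N$ are linearly independent.

Fix a reference action in each decision state. Its indicator equals one minus the sum of the indicators of the other actions of that state. If $|U_l^+|\le u$, then $\chi_l$ is therefore a linear combination of products of at most $u$ indicators of nonreference actions at distinct states. There are $1+\sigma_1+\dots+\sigma_u$ such products. Since $\chi_0$ lies in their span, at most $\sigma_1+\dots+\sigma_u$ breakpoints have $|U_l^+|\le u$.

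Reversing the order of the breakpoints gives the same statement for $U_l^-$. By i), every breakpoint has $|U_l^+|\le\lceil n/2\rceil$ or $|U_l^-|\le\lfloor n/2\rfloor$. This proves the first inequality. The second follows from $\sigma_m\le\binom nm(k_1-1)^m$. ∎

## 4. Formulation by linear inequalities

Lemma 3 can be far from the truth when the action numbers are unequal. For example, it gives the order $k_1k_2$ when $n=4$, whereas the true order is $k_1k_3$. To obtain the true order we study all solutions of the inequalities (3.2), including those which are not optimal. We begin with a version of Seidel's argument [15].

**Lemma 4.** In a simple polytope of dimension $2j+1$, the number of faces of codimension $j+1$ is at most $j+2$ times the number of faces of codimension $j$.

Proof: Measure height by a linear function which separates the vertices, and identify each face with the set of facets containing it. Let $T$ be a face with $|T|=j+1$, and let $W\supset T$ be its lowest vertex, so that $|W|=2j+1$. For each $e\in W$, exactly one edge at this vertex leaves the facet $e$. For $e\in W\setminus T$, that edge goes up.

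Suppose that the edge also goes up for some $e\in T$. Then $W$ is the lowest vertex of $T\setminus\{e\}$, and we assign $T$ to this face. A face of codimension $j$ receives at most $j+1$ faces in this way, since it determines $W$ and leaves $j+1$ choices for $e$.

Otherwise the edge goes down for every $e\in T$. Then $W$ is the highest vertex of the face $W\setminus T$, which has codimension $j$, and we assign $T$ to it. This face determines $W$ and hence $T$. ∎

If $n$ is odd, we add an isolated absorbing state $2h$ with $k_{2h}=1$. Now regard $y$ and the $v_i$ in (3.2) as free variables. For every state outside $\{1,\dots,2h\}$, impose equality in (3.2) and eliminate its variable. This is possible since $\beta<1$. There remain inequalities in the $2h+1$ variables $y,v_1,\dots,v_{2h}$. The $k_i$ inequalities of state $i$ form *class $i$*.

We may assume *general position*: inequalities which hold with equality at a common point have linearly independent normals. Indeed, equations with dependent normals are consistent only if their constant terms satisfy a nontrivial linear relation. An arbitrarily small change of the $R_i^a$, $i\le2h$, avoids these finitely many relations, and lemma 1 permits such a change.

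Inside each piece of $\psi$, choose a value $y$ and a policy tight there. We obtain $N+1$ solutions of the inequalities and $N+1$ distinct policies. Add $2h+2$ inequalities, called *class 0*, which define a simplex with these solutions in its interior. Their constant terms can be chosen so that general position is kept.

Let $S$ be a set of inequalities which contains class 0. It defines a simple polytope of dimension $2h+1$. A subset $T\subset S$ is *active in $S$* if all its members hold with equality at some point of this polytope. By general position, the active sets of size $m$ correspond to the faces of codimension $m$. An active set stays active when other inequalities are deleted.

**Lemma 5.** With $c_n=(h+2)^{4h}$, we have

$$(4.1)\qquad N+1\le c_n\,k_1k_3\cdots k_{2h-1}.$$

Proof: Let $0\le j\le h$, and let $S$ contain class 0 and all classes above $2j$. Let $\Phi_j(S)$ be the number of pairs $(\tau,F)$ such that

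- $\tau$ consists of one inequality from each of the classes $2j+1,\dots,2h$,
- $F\subset S\setminus\tau$ and $|F|=j$,
- $\tau\cup F$ is active in $S$.

For the full system $S_1$, the policies chosen above give $N+1\le\Phi_0(S_1)$.

We first show that, if $j\ge1$ and $S$ contains class 0 and all classes above $2j-2$, then

$$(4.2)\qquad \Phi_{j-1}(S)\le b_j\Phi_j(S),\qquad b_j=\frac{(j+1)^2(j+2)}4 .$$

Take a pair $(\tau',F')$ counted on the left. Move the members of classes $2j-1$ and $2j$ from $\tau'$ to $F'$. This gives a pair $(\tau,T)$ with $|T|=j+1$. Each $(\tau,T)$ arises at most $(j+1)^2/4$ times, since the original pair is recovered by choosing one member of each of these two classes in $T$. For fixed active $\tau$, the face defined by $\tau$ is a simple polytope of dimension $2h+1-(2h-2j)=2j+1$. The sets $T$ are faces of codimension $j+1$ in it, and its faces of codimension $j$ are exactly the sets $F$ paired with $\tau$ in $\Phi_j(S)$. Lemma 4, summed over $\tau$, gives (4.2).

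Next we thin the system. Put $\kappa_j=k_{2j-1}$ for $j\le h$, $\kappa_{h+1}=1$, and $\rho_j=\kappa_{j+1}/\kappa_j\le1$. Form $S_{j+1}$ from $S_j$ by retaining each member of classes $1,\dots,2j$ independently with probability $\rho_j$, and retaining all other members. A pair $(\tau,F)$ counted in $\Phi_j(S_j)$ is still counted in $\Phi_j(S_{j+1})$ if $F$ is retained. This has probability at least $\rho_j^{\,j}$. Together with (4.2), we get

$$(4.3)\qquad E\,\Phi_{j-1}(S_j)\le b_j\,\rho_j^{-j}\,E\,\Phi_j(S_{j+1}),\qquad j=1,\dots,h .$$

A member of class $2j-1$ or $2j$ belongs to $S_{h+1}$ with probability $\rho_j\cdots\rho_h=1/\kappa_j$, and its class has at most $\kappa_j$ members. So $E|S_{h+1}|\le 2h+(2h+2)$. By independence, the expected number of subsets of $S_{h+1}$ of size $h$ is at most $(4h+2)^h/h!$. This bounds $E\,\Phi_h(S_{h+1})$.

Finally, $\prod_j\rho_j^{-j}=\kappa_1\kappa_2\cdots\kappa_h$. Hence (4.3) gives

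$$N+1\le\frac{(4h+2)^h}{h!}\,b_1\cdots b_h\,\kappa_1\cdots\kappa_h .$$

Since $(4h+2)b_j\le(h+2)^4$, inequality (4.1) follows. ∎

## 5. Variance constrained MDP

We return to the undiscounted process. By lemma 1, the bounds (3.5) and (4.1) hold for it. The rule for selecting an optimal policy from the list is that of [12]. We include a short argument which makes no use of the chain structure.

Put $V_l=G_l-g_l^2$. Moving a point of $Q$ down to the lower boundary keeps its mean and does not increase its variance. So only this boundary need be considered. The mixture of $A_{l-1}$ and $A_l$ with weight $\alpha$ on $A_{l-1}$ has variance

$$(5.1)\qquad \varphi_l(\alpha)=\alpha V_{l-1}+(1-\alpha)V_l+\alpha(1-\alpha)(g_{l-1}-g_l)^2 .$$

An edge whose two ends are infeasible is therefore infeasible throughout. If $V_l\le V<V_{l-1}$, strict concavity shows that $\varphi_l(\alpha)=V$ has exactly one root $\bar\alpha\in[0,1)$. The feasible weights then form $[0,\bar\alpha]$, and $\bar\alpha$ gives the largest mean among them.

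We measure the work by the number of *calls* to an ordinary MDP solver. A call specifies two independent linear functions of $(g,G)$. It minimizes the first over the pure policies, and breaks ties by the second and then by a fixed order of the policies. It returns the resulting policy and its point.

The list can be found by the method of Eisner and Severance [7]. Two calls give the end vertices. For two known vertices with no known vertex between them, minimize $G-2yg$, where $2y$ is the slope of their chord. The call either finds a new vertex between them or shows that they are neighbours. At most $2(N+1)$ calls are made in all. We have now proved our main result.

**Theorem 1.** Consider any finite MDP, with any initial distribution, whose decision states have $k_1\ge\dots\ge k_n$ actions. The list $A_0,\dots,A_N$ does not depend on $V$, is found by at most $2(N+1)$ calls, and satisfies

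$$(5.2)\qquad N+1\le\min\left\{c_n\,k_1k_3k_5\cdots,\ \ 2^{n+1}(k_1-1)^{\lceil n/2\rceil}\right\},$$

where $c_n$ is given in lemma 5. For every $V$, one of the following holds.

i) $V_0\le V$, and $A_0$ solves $P_V$.

ii) $V_l>V$ for all $l$, and $P_V$ is infeasible.

iii) The least index $l$ with $V_l\le V$ is positive, and the mixture of $A_{l-1}$ and $A_l$ with weight $\bar\alpha$ solves $P_V$.

If every pure policy has one ergodic class, the mixture can be replaced by a randomized stationary policy.

For rational data, the points of the pure policies have polynomial length. Ties between distinct points can then be broken by a small weight of polynomial length, and an optimal policy is found by linear programming (Hordijk and Kallenberg [9]). The list is thus computed in time $2^n(k_1-1)^{\lceil n/2\rceil}$ times a polynomial in the input length.

The list also solves the penalized problem of [17]. Indeed, for $\lambda\ge0$, the function $\lambda(G-g^2)-g$ is concave and nondecreasing in $G$, so it attains its minimum over $Q$ at a lower vertex.

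## 6. Processes which need many policies

We now show that the order $k_1k_3k_5\cdots$ cannot be lowered. Put

$$(6.1)\qquad q_j=2k_{2j+1}-1\quad(1\le j<h),\qquad B=k_1q_1\cdots q_{h-1}.$$

Define $\delta_h=1$ and $\delta_j=\delta_{j+1}/q_j$, and let $\delta=\delta_1/k_1=1/B$.

The states are $1,\dots,2h$, where state $2h$ has one action if $n$ is odd. Layer 0 is $\{1\}$, layer $j$ is $\{2j,2j+1\}$ for $1\le j<h$, and layer $h$ is $\{2h\}$. In every period the process stays where it is with probability $1/2$. Otherwise it moves to the next layer, layer $h$ being followed by layer 0. Every pure policy has one ergodic class, which is aperiodic.

The actions in layers $0,\dots,h-1$ are labelled by numbers $t\in[0,1]$:

$$(6.2)\qquad\begin{aligned}
&\text{state }1: && t=(2m-1)/(2k_1), && m=1,\dots,k_1,\\
&\text{state }2j: && t=m/q_j, && m=0,2,\dots,q_j-1,\\
&\text{state }2j+1: && t=m/q_j, && m=1,3,\dots,q_j.
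\end{aligned}$$

Each action carries two numbers $(u,w)$, as follows.

- In layer $j\le h-2$, a move under action $t$ goes to $2j+2$ with probability $1-t$ and to $2j+3$ with probability $t$. Here $(u,w)=(0,-t(1-t)\delta_{j+1}^2)$.
- In layer $h-1$, every move goes to $2h$, and action $t$ has $(u,w)=(t,t^2)$.
- In layer $h$, every move goes to 1, and $(u,w)=(0,0)$.

Any state $i$ which so far has fewer than $k_i$ actions is filled up with copies.

A *round* starts in state 1 and visits one state of each layer. For a pure policy, let $X$ and $Y$ be the expected sums of $u$ and $w$ over these $h+1$ states, each counted once. Then $0\le X\le1$. Put $\xi_l=(l-\frac12)\delta$ for $l=1,\dots,B$.

**Lemma 6.** Every pure policy has $Y\ge X^2$. For each $l$, some pure policy has $(X,Y)=(\xi_l,\xi_l^2)$.

Proof: Fix $y\in[0,1]$, and minimize $y^2+Y-2yX$ by backward induction, counting $y^2$ as a terminal cost. Let $d_j\in[0,\delta_j]$ be the distance from $y$ to $2\delta_j\mathbb Z$. We claim that action $t$ in layer $j\le h-1$, followed by optimal actions, has value

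$$(6.3)\qquad (d_{j+1}-t\delta_{j+1})^2 .$$

In layer $h-1$ the value is $y^2+t^2-2yt$, and $d_h=y$, so the claim holds.

Suppose that it holds in layer $j\ge1$. The numbers $t\delta_{j+1}$ are the even multiples of $\delta_j$ in $[0,\delta_{j+1}]$ at state $2j$, and the odd multiples at state $2j+1$. Moreover, $y\equiv\pm d_{j+1}$ modulo $2\delta_j$. So the optimal values of these two states are $d_j^2$ and $(\delta_j-d_j)^2$. Action $t$ in layer $j-1$ then has value

$$(1-t)d_j^2+t(\delta_j-d_j)^2-t(1-t)\delta_j^2=(d_j-t\delta_j)^2 ,$$

which proves the claim.

At state 1, the numbers $t\delta_1$ are the odd multiples of $\delta/2$ in $[0,\delta_1]$, and $y\equiv\pm d_1$ modulo $\delta$. Hence

$$(6.4)\qquad \min_f\{(Y-X^2)+(X-y)^2\}=\min_l\,(y-\xi_l)^2,\qquad 0\le y\le1 .$$

For a given policy, taking $y=X$ shows that $Y\ge X^2$. Taking $y=\xi_l$ then gives the second assertion. ∎

For $\lambda\in\{0,1\}$, give the action with numbers $(u,w)$ the moments

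$$(6.5)\qquad r=(h+1)u,\qquad R=(h+1)(w+\lambda u)+C .$$

Here $C>1$ is so large that $R>r^2$ for every action, and the rewards are defined by (2.3). Each visit to a state lasts two periods on average. So a pure policy has $g=X$ and $G=Y+\lambda X+C$. By lemma 6 and convexity,

$$(6.6)\qquad G-g^2\ge\lambda g+C\quad\text{on }Q,$$

and equality holds at a point of $Q$ with $g=\xi_l$, for each $l$.

Take $\lambda=1$ and $V=\xi_l+C$. By (6.6), every feasible policy has $g\le\xi_l$, and the only optimal point is $(\xi_l,\xi_l^2+\xi_l+C)$. This is an extreme point of the region above the parabola, and hence of $Q$. A mixture has this point only if one of its components does. This gives the following theorem.

**Theorem 2.** For all $n\ge1$ and $k_1\ge\dots\ge k_n\ge2$, there is an MDP with these action numbers and at most one further state, with nonnegative rewards and with one aperiodic ergodic class under every pure policy, which has the following property. Any set of pure policies whose members and mixtures solve every feasible $P_V$ has at least

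$$k_1(2k_3-1)(2k_5-1)\cdots$$

members.

For example, take $n=3$ with two actions in each state. Six of the eight pure policies are needed, with means $1/12,3/12,\dots,11/12$ before the rewards are shifted.

Theorem 2 concerns all values of $V$ together. A single value can require as many calls, up to a constant factor.

**Theorem 3.** Let $B'=(k_1-1)(2k_3-1)(2k_5-1)\cdots$. Consider a method which is given $V$ and the action numbers, obtains all other information about a unichain MDP by calls, and decides whether $P_V$ is feasible. In the worst case it makes at least $B'-1$ calls. If it is randomized, with error probability at most $1/3$, it makes at least $(B'-1)/3$ calls.

Proof: Use the construction above with $\lambda=0$ and with $k_1-1$ actions at state 1, so that $\delta=1/B'$. Let $V=C-\delta^2/16$. We define processes $M_0,\dots,M_{B'-1}$ which differ only in the last action of state 1. Policies using that action come last in the order used for ties.

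In $M_0$, the last action is a copy of the first. By (6.6), $P_V$ is infeasible.

In $M_l$, $l\ge1$, the last action moves to state 2 with probability $\varepsilon$ and otherwise stays in state 1. By (2.3), we can give it the moments

$$z_l=\left(l\delta,\ (l\delta)^2+C-\delta^2/8\right).$$

As $\varepsilon\to0$, the point of every pure policy using this action tends to $z_l$. So $P_V$ is feasible in $M_l$ for small $\varepsilon$.

Let $\Delta_l$ be the triangle bounded by the tangents to $G=g^2+C$ at $g=\xi_l$ and $g=\xi_{l+1}$, and by the chord between the two points of tangency. These two corners are points of pure policies which avoid the last action. The third corner is $(l\delta,(l\delta)^2+C-\delta^2/4)$, so $z_l$ is interior to $\Delta_l$. Take $\varepsilon$ so small that all the new points of $M_l$ are interior to $\Delta_l$.

A new point can minimize a nonzero linear function only if the third corner is the unique minimizer over $\Delta_l$. This means that the function is a positive multiple of $G-2yg$ with $\xi_l<y<\xi_{l+1}$. These intervals are disjoint. Hence each call distinguishes at most one $M_l$ from $M_0$.

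When run on $M_0$, a deterministic method must make a distinguishing call for every $l$. A randomized method must do so, for each $l$, with probability at least $1/3$. Summing over $l$ proves both statements. ∎

For fixed $n$, theorems 1 to 3 agree in order, since $B'\ge\frac12k_1k_3k_5\cdots$. Theorem 3 does not bound the running time of a method which reads the data directly. For $k$ actions in every decision state and growing $n$, the worst case length of the list grows per state by a factor between $\sqrt{2k-1}$ and $2\sqrt{k-1}$. We have not determined this factor.

## 7. Operation and repair problem

For two decision states with $k$ actions each, the maximum of $N+1$ can be found exactly. The polytope of section 4 is then three dimensional, and each of the $N+1$ policies gives an edge between a facet of class 1 and a facet of class 2. The adjacency graph of the facets is planar, and a planar bipartite graph on $2k\ge4$ vertices has at most $4k-4$ edges. Therefore

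$$(7.1)\qquad N+1\le4k-4 .$$

This applies to the replacement system of [12] when each of its two deterioration states offers $k$ kinds of maintenance. With $k=100$, at most 396 of the 10000 pure policies are needed.

To see that (7.1) is attained, consider a machine which alternates between operation (state 1) and repair (state 2). The operating modes are labelled $0,1,3,\dots,2k-3$, and the repair modes $0,2,4,\dots,2k-2$. In each period, mode 0 changes the state with probability $1/2$, and every other mode does so with a small probability $\varepsilon$. Using (2.3), give mode $m$ the moments $(r,R)=(m,m^2+1)$.

For a pure policy, $G-2yg+y^2-1$ is the average of $(m-y)^2$ over its two modes, weighted by their mean durations. There are three cases.

i) For $y=0$, the unique minimizer uses mode 0 in both states.

ii) For $y=m+\frac12$ with $1\le m\le2k-3$, the unique minimizer uses modes $m$ and $m+1$.

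iii) For $y=m$ with $1\le m\le2k-2$, the policy which combines mode $m$ with mode 0 has value $2\varepsilon m^2/(1+2\varepsilon)$. Every other policy has value at least $1/2$. So this policy is the unique minimizer for small $\varepsilon$.

These cases give $1+(2k-3)+(2k-2)=4k-4$ distinct lower vertices, and equality holds in (7.1).
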